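\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Locking in the optimal control of elliptic PDEs\\ on surfaces of codimension 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
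\maketitle

\begin{abstract}
We study an elliptic optimal control problem, without control constraints, in which the state tracks a smooth target on a smooth closed hypersurface in 2D or 3D that is curved almost everywhere. We use piecewise linear finite elements on quasi-uniform meshes of size $h$, integrate the fidelity term exactly, and let the cost of control $\nu$ tend to zero with $h$. We prove that the error in the control tends to zero for all targets if and only if $\nu/h^4\to\infty$. For a nonzero constant target and $\nu=o(h^4)$, the discrete controls converge strongly to the solution of a different problem, in which the state is clamped along the hypersurface. On uniform meshes in 2D we identify the limit for every target when $h^4/\nu$ tends to a positive number. It involves a spurious bending energy, and it is the wrong limit for all targets outside a finite dimensional space. In contrast, a polyhedral hypersurface fitted to the mesh gives convergence uniformly in $\nu\ge0$. So does an extrapolation of the locking method, with order $3/2$.
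\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ ($n=2$ or $3$) be a bounded convex domain and let $\Gamma\subset\Omega$ be a hypersurface. This paper concerns the problem
\begin{equation}\label{eq:obj}
\min\ \frac12\int_\Gamma (y-g)^2\rd A+\frac{\nu}{2}\norm{\eta}_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
Ay=\eta\quad\text{in }\Omega,\qquad y=0\quad\text{on }\pd\Omega,
\end{equation}
which was introduced by Brett, Dedner and Elliott \cite{BDE}. Throughout, $A$ is a symmetric elliptic operator in divergence form with smooth coefficients and no lower order terms, and the target $g$ is smooth. The hypersurface is smooth, closed and connected, and its second fundamental form is nonzero almost everywhere. There are no bounds on the control, except in Remark~\ref{rem:box}.

The fidelity term is a soft version of the state constraint $y=g$ on $\Gamma$, and close agreement with the target requires a small cost $\nu$. As $\nu\to0$ the optimal control $u_\nu$ tends to the cheapest control $u_0$ that satisfies this constraint. The link with state constraints is pointed out but not pursued in \cite{BDE}. That paper fixes $\nu$ and proves error estimates of order $h^{1-\eps}$ for $n=2$ and $h^{3/4}$ for $n=3$. They hold for two discretisations. Method~1 integrates over $\Gamma$ itself, while Method~2 replaces $\Gamma$ by a polyhedral hypersurface to simplify the implementation. We ask how small $\nu$ may be on a given mesh. It turns out that the two methods can behave quite differently on the same mesh, and that it is the one with exact geometry which fails.

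The reason is that a finite element function is affine on each element. Its second derivatives along a curved hypersurface are therefore determined by its normal derivative. Matching $g$ to within $o(h^2)$ fixes that normal derivative. After eliminating the control, \eqref{eq:obj} is a fourth order problem, so this extra condition survives in the limit. This is locking in the sense of \cite{BS}.

Error estimates at fixed cost are also known for tracking at points \cite{BDEpoint,BMV} and for controls supported on lower dimensional sets \cite{GWY,LV}. The paper \cite{GKVW} proves quasi-best approximation for general observation operators, with a constant that grows like $\nu^{-1/2}$. Treating the discretisation as a perturbation in operator norm, as is usual in regularisation theory \cite{PV}, leads here to the restriction $\nu\ge ch^3$. When the state is tracked in all of $\Omega$, the coupling $\nu=h^4$ is recommended in \cite{LLSY}. We will see that on a hypersurface this coupling already gives a wrong answer. Specially constructed operators for which discretised least squares solutions diverge, or converge to a wrong limit, appear in \cite{Seidman,Du}; see also \cite{Kindermann}. We are not aware of an earlier nonconvergence result for \eqref{eq:obj}.

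It is well known that a constraint on an unfitted curve can overdetermine the cut elements, and that it should be coarsened or stabilised \cite{GG,Burman}. The closest relative of our result is the Babu\v{s}ka paradox, in which polygonal approximation of the support of a plate leads to a wrong limit \cite{MN}. Additional boundary terms at a critical scaling occur in that setting too \cite{FL}. The paper \cite{BT} shows by $\Gamma$-convergence that the paradox is avoided if the constraint is imposed only at vertices, or by a penalty weak enough to ignore a mismatch of size $h^2$. Our positive results use both of these ideas. Our negative results involve no approximation of $\Gamma$.

We prove that Method~1 converges for all smooth targets exactly when $\nu/h^4\to\infty$, on every quasi-uniform family of meshes (Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}). For $\nu=O(h^4)$ it fails already for $g=1$. On uniform meshes in 2D it then fails for every $g$ outside a finite dimensional space $\cG$, and at the critical scaling we find the problem that it actually solves (Theorem~\ref{thm:hom}). We then give discretisations whose error is bounded uniformly in $\nu\geq0$ (Theorems~\ref{thm:extra} and~\ref{thm:points}). Table~\ref{tab:res} collects the limits. In it $u_*$ is the solution of a clamped problem, and $u^\tau$ that of a problem with a bending energy on $\Gamma$.

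\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
 & $\tau=0$ & $0<\tau<\infty$ & $\tau=\infty$\\ \hline
Method 1, any mesh, $g=1$ & $u_0$ & not $u_0$ & $u_*\ne u_0$\\
Method 1, uniform mesh, $n=2$, $g\notin\cG$ & $u_0$ & $u^\tau\neq u_0$ & $u_*\neq u_0$ weakly, or unbounded\\
Method 2, fitted mesh, any $g$ & $u_0$ & $u_0$ & $u_0$
\end{tabular}
\caption{The limit of the discrete controls on quasi-uniform meshes as $h,\nu\to0$ with $h^4/\nu\to\tau$.}
\label{tab:res}
\end{table}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:form} introduces the correct and the clamped limit problems, and Section~\ref{sec:disc} the discrete problem. The main results are proved in Section~\ref{sec:anal}. Section~\ref{sec:ex} contains explicit examples.

\section{Notation}\label{sec:not}

The domain $\Omega$ is bounded and convex, and is either polyhedral or has a $C^2$ boundary. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, and add a subscript $\Gamma$ for those of $L^2(\Gamma)$. Let
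\[
Av=-\sum_{i,j}\pd_j(a_{ij}\pd_iv),\qquad a(v,w)=\sum_{i,j}(a_{ij}\pd_iv,\pd_jw),
\]
where $(a_{ij})$ is symmetric and uniformly positive definite with entries in $C^\infty(\bar\Omega)$. The solution operator $S$ of \eqref{eq:state} is an isomorphism from $L^2(\Omega)$ onto $X:=H^2(\Omega)\cap H_0^1(\Omega)$ \cite[Theorem~3.2.1.2]{Grisvard}.

Let $\Gamma\subset\Omega$ be a compact connected $C^\infty$ hypersurface without boundary, enclosing a domain $\Omega_1$. Denote its outward unit normal by $\mu$ and its second fundamental form by $\cH=\nabla_\Gamma\mu$. On a closed tubular neighbourhood $N\subset\Omega$ of $\Gamma$ we use the signed distance $d$ and the closest point map $\pi$. The following is assumed throughout.

\begin{assumption}\label{ass:curved}
$\cH\neq0$ almost everywhere on $\Gamma$.
\end{assumption}

This holds, for example, whenever $\Gamma$ is analytic. The gradient of a smooth function vanishes almost everywhere on each level set. So $\mu$ takes any given value only on a null set, and $\Gamma$ meets each hyperplane in a null set.

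If $v$ is $C^2$ near $\Gamma$, the restriction of its Hessian to tangent vectors is
\begin{equation}\label{eq:hess}
D^2v|_{T\Gamma}=\nabla_\Gamma^2v+(\pd_\mu v)\cH,
\end{equation}
where $\nabla_\Gamma^2$ is the covariant Hessian. The map $v\mapsto(v|_\Gamma,\pd_\mu v)$ from $X$ to $H^{3/2}(\Gamma)\times H^{1/2}(\Gamma)$ is bounded and has a bounded right inverse. We call its kernel $X_{00}$. Functions that vanish near $\Gamma$ are dense in $X_{00}$ (see \cite[Section~1.5]{Grisvard}).

Positive constants $C$ and $c$ may depend on the data, including $g$, and on the quasi-uniformity of the meshes. They do not depend on $\nu$ or on mesh sizes, which are taken sufficiently small.

\section{Problem formulation}\label{sec:form}

Fix $g\in C^\infty(\Gamma)$. For $\nu>0$ let $u_\nu$ be the minimiser over $L^2(\Omega)$ of
\[
\hat J(\eta):=\tfrac12\norm{S\eta-g}_\Gamma^2+\tfrac\nu2\norm{\eta}^2 .
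\]
Let $u_0$ be the element of least norm in the closed affine space
\[
U_g:=\{\eta\in L^2(\Omega): S\eta=g\text{ on }\Gamma\},
\]
and put $y_\nu:=Su_\nu$ for $\nu\ge0$. Then $\norm{u_0}\le C\norm{g}_{H^{3/2}(\Gamma)}$ with $C$ independent of $g$, and
\begin{equation}\label{eq:orth}
(u_0,\eta-u_0)=0\qquad\forall\eta\in U_g .
\end{equation}
Define $B:L^2(\Omega)\to L^2(\Gamma)$ by $B\eta=S\eta|_\Gamma$. Its adjoint is given by
\begin{equation}\label{eq:adj}
B^*\lambda\in H_0^1(\Omega),\qquad a(B^*\lambda,v)=(\lambda,v)_\Gamma\quad\forall v\in H^1_0(\Omega).
\end{equation}
The continuous problem remains regular as $\nu\to0$.

\begin{lemma}\label{lem:reg}
For each $\nu\ge0$ there is $\lambda_\nu\in C^\infty(\Gamma)$ with $u_\nu=B^*\lambda_\nu$ and $y_\nu+\nu\lambda_\nu=g$ on $\Gamma$. Moreover
\[
\norm{\lambda_\nu}_{C^2(\Gamma)}+\norm{y_\nu}_{C^2(N)}+\norm{u_\nu}_{L^\infty(\Omega)}+\norm{\pd_\nu u_\nu}+\norm{\pd_\nu^2u_\nu}\le C .
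\]
In particular $u_\nu\to u_0$ and $2\hat J(u_\nu)/\nu\to\norm{u_0}^2$ as $\nu\to0$.
\end{lemma}

\begin{proof}
In the interior of $\Omega$, $S^2$ is a classical pseudodifferential operator of order $-4$ with positive principal symbol. Its trace $K:=BB^*$ on $\Gamma$ is therefore a classical pseudodifferential operator of order $-3$, whose principal symbol is obtained by integrating over the normal frequency and is again positive (see \cite[Chapter~8]{HW}). So $K$ is elliptic. It is self-adjoint and nonnegative, and it is injective because $B$ has dense range. Hence $K:H^s(\Gamma)\to H^{s+3}(\Gamma)$ is an isomorphism for all $s$.

Set $\lambda_\nu:=(K+\nu)^{-1}g$. Then $B^*\lambda_\nu$ satisfies the optimality condition for $\hat J$ if $\nu>0$. If $\nu=0$ it lies in $U_g$ and is orthogonal to $\ker B$. In both cases it equals $u_\nu$. By the spectral theorem
\[
\norm{K^{-j}(K+\nu)^{-m}g}_\Gamma\le\norm{K^{-j-m}g}_\Gamma\qquad\text{for integers } j,m\ge0,
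\]
so $\lambda_\nu$ and its derivatives in $\nu$ are bounded in every $H^s(\Gamma)$, uniformly in $\nu$. The right hand side of \eqref{eq:adj} is then bounded in $W^{-1,p}(\Omega)$ for each $p<\infty$. Interior regularity bounds $u_\nu$ in $W^{1,p}$ and $y_\nu$ in $W^{3,p}$ near $N$, and we take $p>n$. The maximum principle bounds $u_\nu$ in the rest of $\Omega$. Finally, $2\hat J(u_\nu)/\nu=\norm{u_\nu}^2+\nu\norm{\lambda_\nu}_\Gamma^2$.
\end{proof}

The quantity responsible for locking is
\begin{equation}\label{eq:theta}
\Theta(\eta):=\nabla_\Gamma^2g+(\pd_\mu S\eta)\,\cH .
\end{equation}
By \eqref{eq:hess} this is the tangential Hessian of the state, if $\eta\in U_g$ and the state is smooth. Since $H^{1/2}(\Gamma)$ embeds compactly in $L^2(\Gamma)$, the map $\Theta$ takes weakly convergent sequences in $L^2(\Omega)$ to strongly convergent sequences in $L^2(\Gamma)$. Let
\[
U_*:=\{\eta\in U_g:\Theta(\eta)=0\},\qquad \cG:=\{g\in C^\infty(\Gamma):u_0\in U_*\}.
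\]
If $U_*$ is nonempty, it is a translate of $AX_{00}$ by Assumption~\ref{ass:curved}. We then denote its element of least norm by $u_*$ and put $y_*:=Su_*$. Note that $u_*=u_0$ exactly when $g\in\cG$.

We call $g$ \emph{affine} if it is the restriction of an affine function, also denoted by $g$. In this case $\Theta(\eta)=\pd_\mu(S\eta-g)\cH$, so $u_*$ exists and solves the clamped problem
\begin{equation}\label{eq:clamped}
\min\norm{\eta}\quad\text{subject to}\quad S\eta=g\ \text{ and }\ \pd_\mu S\eta=\pd_\mu g\ \text{ on }\Gamma .
\end{equation}

\begin{lemma}\label{lem:cont}
\begin{enumerate}
\item[(i)] $\cG$ is a finite dimensional vector space, and $1\notin\cG$.
\item[(ii)] The elements of $U_g$ whose states are smooth near $\Gamma$ are dense in $U_g$.
\item[(iii)] If $g$ is affine then $y_*\in W^{2,\infty}(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $g\mapsto\Theta(u_0)$ is linear. On its kernel,
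\[
\norm{\nabla^2_\Gamma g}_\Gamma\le C\norm{u_0}\le C\norm{g}_{H^{3/2}(\Gamma)}
\]
with $C$ independent of $g$. The embedding of $H^2(\Gamma)$ in $H^{3/2}(\Gamma)$ is compact, so the kernel is finite dimensional.

Suppose that $g=1$ lies in $\cG$. The function $v$ that equals $y_0-1$ in $\Omega_1$ and zero elsewhere then belongs to $X_{00}$. By \eqref{eq:orth}, $0=(u_0,Av)=\int_{\Omega_1}u_0^2$. So $u_0\in H_0^1(\Omega)$ has zero trace on $\Gamma$, and $a(u_0,u_0)=(\lambda_0,u_0)_\Gamma=0$. Thus $u_0=0$, which contradicts $y_0=1$ on $\Gamma$.

(ii) Using the right inverse of the trace map, we can first approximate a given state by states with trace $g$ and smooth normal derivative. Each of these is the sum of a function in $C_c^\infty(\Omega)$ and one in $X_{00}$. The latter is a limit of functions vanishing near $\Gamma$.

(iii) On each side of $\Gamma$ the function $y_*$ is a weak solution of $A^2y_*=0$ with smooth Dirichlet data $(g,\pd_\mu g)$ on $\Gamma$. So it is smooth up to $\Gamma$ from both sides, and it is $C^1$ across $\Gamma$.
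\end{proof}

\section{Discretisation}\label{sec:disc}

Let $T_h$ be a quasi-uniform family of conforming simplicial meshes with maximal diameter $h$. They cover polyhedral domains $\Omega_h\subset\Omega$ such that $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\pd\Omega$. No relation between $T_h$ and $\Gamma$ is assumed. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions that vanish outside $\Omega_h$, with nodal basis $\phi_z$ and nodal interpolation $I_h$. Define $S_h:L^2(\Omega)\to V_h$ and $A_h:V_h\to V_h$ by
\[
a(S_h\eta,v_h)=(\eta,v_h),\qquad (A_hw_h,v_h)=a(w_h,v_h)\qquad\forall v_h\in V_h .
\]
Then $S_hA_hw_h=w_h$, and we have the standard estimates
\begin{equation}\label{eq:std}
\norm{S\eta-S_h\eta}\le Ch^2\norm{\eta},\qquad\norm{A_hw_h}\le Ch^{-2}\norm{w_h}.
\end{equation}
Let $T_h^\Gamma$ be the set of closed elements that meet $\Gamma$, and $Z_h$ the set of their vertices. If $S\eta$ is in $W^{2,\infty}$ on a neighbourhood of $\Gamma$, the interior maximum norm estimate of \cite{SW} and \eqref{eq:std} give
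\begin{equation}\label{eq:max}
\abs{S\eta-S_h\eta}\le Ch^2\abs{\log h}\quad\text{on every }T\in T_h^\Gamma .
\end{equation}
Here $C$ depends on $\eta$ only through the neighbourhood, the $W^{2,\infty}$ norm there, and $\norm{\eta}$.

Method~1 of \cite{BDE} is the variational discretisation \cite{Hinze}
\begin{equation}\label{eq:disc}
\min\ \hat J_h(\eta):=\tfrac12\norm{S_h\eta-g}_\Gamma^2+\tfrac\nu2\norm{\eta}^2\quad\text{over }L^2(\Omega).
\end{equation}
We denote the solution by $u_{\nu,h}$ and its state by $y_{\nu,h}:=S_hu_{\nu,h}$. For $\nu=0$ we take the minimiser of least norm, which is the limit of $u_{\nu,h}$ as $\nu\to0$ with $h$ fixed. For every $\nu\ge0$,
\begin{align}
(y_{\nu,h}-g,S_h\zeta)_\Gamma+\nu(u_{\nu,h},\zeta)&=0\qquad\forall\zeta\in L^2(\Omega),\label{eq:opt}\\
(u_{\nu,h},\zeta)&=0\qquad\text{whenever }S_h\zeta=0\text{ on }\Gamma.\label{eq:opt2}
\end{align}

For $T\in T_h^\Gamma$ let $B_T$ be the ball of radius $3h$ about the barycentre of $T$.

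\begin{lemma}\label{lem:trace}
Let $\eta\in L^2(\Omega)$, and let $\ell_T$ be the affine function that agrees with $S_h\eta$ on $T$. Then
\begin{equation}\label{eq:loc}
\sum_{T\in T_h^\Gamma}\Big(h^n\norm{S\eta-\ell_T}_{L^\infty(B_T)}^2+h^3\norm{\nabla(S\eta-\ell_T)}^2_{L^2(\Gamma\cap B_T)}\Big)\le Ch^4\norm{\eta}^2 .
\end{equation}
In particular
\begin{equation}\label{eq:tr}
\norm{S\eta-S_h\eta}_\Gamma+h\norm{\nabla(S\eta-S_h\eta)}_\Gamma\le Ch^{3/2}\norm{\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Rescale $B_T$ to unit size. There the $H^2$ norm is controlled by the $H^2$ seminorm and the $L^2$ norm on the rescaled element. By the Sobolev and trace inequalities, the summand is at most
\[
C\big(\norm{S\eta-S_h\eta}_{L^2(T)}^2+h^4\abs{S\eta}^2_{H^2(B_T)}\big).
\]
The balls have bounded overlap, so \eqref{eq:loc} follows from \eqref{eq:std}. Each $\Gamma\cap T$ has area at most $Ch^{n-1}$, which gives \eqref{eq:tr}.
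\end{proof}

The next lemma says that changes of size $h^2$ to the nodal values along $\Gamma$ cost nothing in the limit.

\begin{lemma}\label{lem:nodal}
Fix $\eta\in L^2(\Omega)$ such that $S\eta$ is in $W^{2,\infty}$ near $\Gamma$. Let $\alpha_z$, $z\in Z_h$, be numbers with $\max_z\abs{\alpha_z-S\eta(z)}=O(h^2)$. Then there are $\eta_h\to\eta$ in $L^2(\Omega)$ such that $S_h\eta_h(z)=\alpha_z$ for all $z\in Z_h$.
\end{lemma}

\begin{proof}
Let $\psi_h:=\sum_{z\in Z_h}(\alpha_z-S_h\eta(z))\phi_z$ and $\eta_h:=\eta+A_h\psi_h$. By \eqref{eq:max}, $\psi_h=O(h^2\abs{\log h})$, and its support has volume $O(h)$. So $\norm{A_h\psi_h}=O(h^{1/2}\abs{\log h})$ by \eqref{eq:std}.
\end{proof}

\section{Numerical analysis}\label{sec:anal}

We begin by showing that the discrete fidelity term controls $\Theta$, however the mesh is cut by $\Gamma$.

\begin{lemma}\label{lem:rigid}
For all $\eta\in L^2(\Omega)$,
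\[
\norm{\Theta(\eta)}_\Gamma\le Ch^{-2}\norm{S_h\eta-g}_\Gamma+Ch^{1/2}(1+\norm{\eta}).
\]
\end{lemma}

\begin{proof}
Cover $\Gamma$ by geodesic balls $D_k$ of radius $h$ and centres $p_k$, with bounded overlap. Each $D_k$ meets a bounded number of elements. So there is an element $T_k$ for which $T_k\cap D_k$ has area at least $ch^{n-1}$. Note that $D_k\subset B_{T_k}$, and that each element is chosen a bounded number of times. Let $q_k:=\nabla\ell_{T_k}$, with $\ell_T$ as in Lemma~\ref{lem:trace}.

Let $P_k$ be the second order Taylor polynomial of $(\ell_{T_k}-g)|_\Gamma$ in geodesic normal coordinates at $p_k$. The remainder is at most $Ch^3(1+\abs{q_k})$ on $D_k$. Applying \eqref{eq:hess} to $\ell_{T_k}$ gives
\[
D^2P_k=-\big(\nabla_\Gamma^2g+(q_k\cdot\mu)\cH\big)(p_k).
\]
By the Remez inequality \cite{BG}, the coefficients of a quadratic polynomial are bounded by a constant times its $L^2$ norm on any measurable subset of the unit ball. The constant depends only on a lower bound for the measure of the subset. We use this, after scaling, on $T_k\cap D_k$, where $\ell_{T_k}=S_h\eta$. It yields
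\[
h^{n+3}\abs{D^2P_k}^2\le C\norm{S_h\eta-g}_{L^2(D_k)}^2+Ch^{n+5}(1+\abs{q_k})^2 .
\]
The function $\abs{\nabla_\Gamma^2g+(q_k\cdot\mu)\cH}$ varies by at most $Ch(1+\abs{q_k})$ on $D_k$. Hence
\[
\int_{D_k}\abs{\nabla_\Gamma^2g+(q_k\cdot\mu)\cH}^2\rd A\le Ch^{-4}\norm{S_h\eta-g}_{L^2(D_k)}^2+Ch^2\int_{D_k}(1+\abs{q_k})^2\rd A .
\]
By \eqref{eq:loc}, $\sum_k\norm{\nabla S\eta-q_k}^2_{L^2(D_k)}\le Ch\norm{\eta}^2$. Sum over $k$, replace $q_k$ by $\nabla S\eta$ on both sides, and use $\norm{\nabla S\eta}_\Gamma\le C\norm{\eta}$.
\end{proof}

We can now find the threshold for locking.

\begin{theorem}\label{thm:main}
Let $n=2$ or $3$, let $h\to0$ along a sequence of quasi-uniform meshes, and let $0\le\nu=\nu(h)\to0$.
\begin{enumerate}
\item[(i)] If $\nu/h^4\to\infty$, then $u_{\nu,h}\to u_0$ in $L^2(\Omega)$ for every $g\in C^\infty(\Gamma)$. If also $g\neq0$, then $\hat J_h(u_{\nu,h})/\hat J(u_\nu)\to1$.
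\item[(ii)] If $0<\nu=O(h^4)$ and $g\notin\cG$, then $\liminf\hat J_h(u_{\nu,h})/\hat J(u_\nu)>1$.
\item[(iii)] If $\nu=O(h^4)$ and $g\notin\cG$ is affine, for example $g=1$, then
\[
\liminf\norm{u_\nu-u_{\nu,h}}>0\qquad\text{and}\qquad\liminf\norm{y_\nu-y_{\nu,h}}>0 .
\]
\item[(iv)] If $\nu=o(h^4)$ and $g$ is affine, then $u_{\nu,h}$ converges in $L^2(\Omega)$ to the solution $u_*$ of the clamped problem \eqref{eq:clamped}.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $u_h,y_h$ for $u_{\nu,h},y_{\nu,h}$. Suppose that $u_h\rightharpoonup u$ along a subsequence. By \eqref{eq:tr}, Lemma~\ref{lem:rigid} and the continuity property of $\Theta$,
\begin{equation}\label{eq:limits}
\norm{y_h-g}_\Gamma\to0\ \Longrightarrow\ u\in U_g,\qquad\quad
\norm{y_h-g}_\Gamma=o(h^2)\ \Longrightarrow\ u\in U_* .
\end{equation}
For $\nu>0$ let
\[
F_h(\eta):=2\hat J_h(\eta)/\nu=\norm{\eta}^2+\nu^{-1}\norm{S_h\eta-g}_\Gamma^2 .
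\]
If $\limsup F_h(u_h)\le\norm{u_0}^2$, then $u_h$ is bounded, and each weak limit point lies in $U_g$ and has norm at most $\norm{u_0}$. It therefore equals $u_0$. By lower semicontinuity of the norm we conclude that
\begin{equation}\label{eq:energy}
\limsup F_h(u_h)\le\norm{u_0}^2\quad\Longrightarrow\quad u_h\to u_0\ \text{ and }\ \norm{y_h-g}_\Gamma^2=o(\nu).
\end{equation}

(i) Apply Lemma~\ref{lem:nodal} with $\eta=u_0$ and $\alpha_z=y_0(z)$. Then $S_h\eta_h=I_hy_0=g+O(h^2)$ on $\Gamma$. So $F_h(u_h)\le\norm{\eta_h}^2+Ch^4/\nu\to\norm{u_0}^2$, and the claims follow from \eqref{eq:energy} and Lemma~\ref{lem:reg}.

(ii) If the claim were false, \eqref{eq:energy} would apply along a subsequence. Along it $u_h\to u_0$ and $\norm{y_h-g}_\Gamma=o(h^2)$. Then $u_0\in U_*$ by \eqref{eq:limits}, contrary to $g\notin\cG$.

For the remaining parts $g$ is affine. The function $y_*-g\in W^{2,\infty}(N)$ vanishes on $\Gamma$ together with its gradient. So Lemma~\ref{lem:nodal} applies with $\eta=u_*$ and $\alpha_z=g(z)$. It gives $\eta_h\to u_*$ with $S_h\eta_h=g$ exactly on $\Gamma$. Testing \eqref{eq:opt} with $\zeta=u_h-\eta_h$ we obtain
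\begin{equation}\label{eq:key}
\norm{y_h-g}_\Gamma^2=\nu(u_h,\eta_h-u_h),\qquad\norm{u_h}\le\norm{\eta_h}.
\end{equation}
The inequality follows from the identity if $\nu>0$, and from the definition of $u_{0,h}$ if $\nu=0$.

(iii) Suppose that one of the two errors tends to zero along a subsequence. As $u_h$ is bounded, \eqref{eq:std} and Lemma~\ref{lem:reg} show that $u_h\rightharpoonup u_0$ along it. By \eqref{eq:orth},
\[
\limsup\,(u_h,\eta_h-u_h)\le(u_0,u_*-u_0)=0 .
\]
Now \eqref{eq:key} gives $\norm{y_h-g}_\Gamma=o(h^2)$. So $u_0\in U_*$, which is again a contradiction.

(iv) Here \eqref{eq:key} gives $\norm{y_h-g}_\Gamma=o(h^2)$ and $\limsup\norm{u_h}\le\norm{u_*}$. Each weak limit point lies in $U_*$ and so equals $u_*$. The norms converge as well, so the convergence is strong.
\end{proof}

\begin{corollary}\label{cor:iff}
In the setting of Theorem~\ref{thm:main}, $\norm{u_\nu-u_{\nu,h}}\to0$ for all $g\in C^\infty(\Gamma)$ if and only if $\nu/h^4\to\infty$. If this condition fails and $g$ is any smooth target, then the error tends to zero for at most one of the targets $g+\alpha$, $\alpha\in\R$.
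\end{corollary}

\begin{proof}
Sufficiency is part (i). If the condition fails, then $\nu=O(h^4)$ along a subsequence. By part (iii) the error for the target $1$ does not tend to zero. The error depends linearly on the target, which gives the last statement.
\end{proof}

\begin{remark}\label{rem:box}
Locking persists under wide control bounds. Take $g=1$ and $0<\nu=o(h^4)$, and impose $\abs{\eta}\le M$ in both problems. For large $M$ the continuous solution is still $u_\nu$, by Lemma~\ref{lem:reg}. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\Gamma$. Then $\abs{a(I_h\chi,\phi_z)}\le Ch^n$. Choose functions $\phi_z^*$ biorthogonal to the nodal basis, each supported in one element at $z$ and bounded by $Ch^{-n}$. The control $\sum_za(I_h\chi,\phi_z)\phi_z^*$ has discrete state $I_h\chi$, and it is admissible if $M$ is large enough, independently of $h$. Comparing with it gives $\norm{y_h-1}_\Gamma^2\le C\nu$. By \eqref{eq:limits} all weak limit points of the discrete controls lie in $U_*$, which does not contain $u_0$.
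\end{remark}

\subsection{The limit problem on uniform meshes}

For a general target the discrete state cannot match $g$ exactly, and we need the best possible misfit to leading order. We find it in the following situation.

\begin{assumption}\label{ass:unif}
We have $n=2$, and $T_h$ coincides with $h\mathcal T$ in a fixed neighbourhood of $\Gamma$. Here $\mathcal T$ is a fixed invertible linear image of the triangulation of the plane obtained by cutting the squares of the integer grid along parallel diagonals.
\end{assumption}

Let $\Lambda$ be the lattice of vertices of $\mathcal T$, let $\Sigma$ be the union of its edges, and let $\hat\phi_z$ be its hat functions. We identify $\Lambda$-periodic functions with functions on the torus $Y=\R^2/\Lambda$, and write $\av{\cdot}$ for the mean over $Y$. Parametrise $\Gamma$ by arclength $s$, with unit tangent $t$ and curvature $\kappa$, so that
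\[
t'=-\kappa\mu,\qquad\Theta(\eta)=g''+\kappa\,\pd_\mu S\eta .
\]
A direction is called \emph{irrational} if it is not parallel to a nonzero lattice vector. By Assumption~\ref{ass:curved}, $t$ is irrational almost everywhere on $\Gamma$. This implies
\begin{equation}\label{eq:equi}
\int_\Gamma F(x,x/h)\rd s\to\int_\Gamma\av{F(x,\cdot)}\rd s\qquad\forall F\in C(\Gamma\times Y).
\end{equation}
Indeed, it is enough to consider $F=f(x)e^{ik\cdot\xi}$ with a nonzero frequency $k$ of $Y$. The open set $\{k\cdot t\ne0\}$ has full measure. So we may approximate $f$ in $L^1(\Gamma)$ by smooth functions supported there, and integrate by parts.

Let $\cD$ be the space of smooth periodic functions that vanish on $\Sigma$. For a unit vector $t$ write $\pd_t=t\cdot\nabla_\xi$, and define
\begin{equation}\label{eq:beta}
\beta(t):=\sup_{\varphi\in\cD}\av{2\varphi-(\pd_t^2\varphi)^2},\qquad
Q(\eta):=\int_\Gamma\beta(t)\,(g''+\kappa\,\pd_\mu S\eta)^2\rd s .
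\end{equation}
One may think of $\beta(t)$ as the mean compliance of a uniformly loaded beam that lies across the mesh in the direction $t$ and rests on every edge. It is lower semicontinuous in $t$. Testing with a small multiple of a bump inside one triangle shows that $\beta\ge c>0$.

For a symmetric matrix $M$, a function $\Psi\in C_c^\infty(\R)$ and a unit vector $t$ with normal $\mu$, define the periodic functions
\[
\cE_M(\xi):=\frac12\sum_{z\in\Lambda}\hat\phi_z(\xi)\,M(z-\xi)\cdot(z-\xi),\qquad
P_t\Psi(\xi):=\sum_{z\in\Lambda}\hat\phi_z(\xi)\,\Psi\big(\mu\cdot(z-\xi)\big).
\]
The first is the interpolant of $\frac12M\xi\cdot\xi$ minus the function itself. The second describes a change of the nodal values that depends only on the signed distance of a vertex from the curve. The following cell lemma shows that such changes remove the effect of all second derivatives except the tangential one. This is possible because some vertices lie very close to the curve.

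\begin{lemma}\label{lem:cell}
The function $\beta$ is bounded. If $t$ is irrational, then for every symmetric $M$,
\[
\inf_{\Psi\in C_c^\infty(\R)}\av{(\cE_M+P_t\Psi)^2}=\beta(t)\,(Mt\cdot t)^2 .
\]
\end{lemma}

\begin{proof}
The functions $\cE_M$ and $P_t\Psi$ are Lipschitz. Inside each triangle, $\pd_t^2\cE_M=-Mt\cdot t$ and $\pd_t^2P_t\Psi=0$. Since $\varphi\in\cD$ vanishes on the edges, two integrations by parts give
\[
\av{\cE_M\,\pd_t^2\varphi}=-(Mt\cdot t)\av{\varphi},\qquad\av{P_t\Psi\,\pd_t^2\varphi}=0 .
\]
So the subspaces $\mathcal U:=\pd_t^2\cD$ and $\mathcal V:=P_tC_c^\infty(\R)$ of $L^2(Y)$ are orthogonal. The projection of $\cE_M$ onto $\overline{\mathcal U}$ has squared norm
\[
\sup_{\varphi\in\cD}\av{2\cE_M\pd_t^2\varphi-(\pd_t^2\varphi)^2}=\beta(t)(Mt\cdot t)^2 .
\]
Taking $M=I$ shows that $\beta$ is bounded. It remains to prove that $\mathcal U+\mathcal V$ is dense when $t$ is irrational. Let $E\in L^2(Y)$ be orthogonal to both spaces. We show that $E=0$.

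\emph{Step 1: reduction to a line.} Almost every line $L$ with direction $t$ contains no vertex and has the following properties.
\begin{enumerate}
\item[(a)] $E|_L$ is continuous, and affine between consecutive points of $L\cap\Sigma$.
\item[(b)] $\int_LE\hat\phi_z=0$ for all $z\in\Lambda$.
\item[(c)] The mean of $E^2$ over a segment of $L$ with fixed centre and length $R$ stays bounded as $R\to\infty$.
\end{enumerate}
To see (a), use the coordinates $s=t\cdot\xi$ and $r=\mu\cdot\xi$. Cover $\R^2\setminus\Lambda$ by countably many open rectangles, in each of which $\Sigma$ is empty or is given by $s=s_0(r)$ with $s_0$ affine. For test functions $\chi_1(s)\chi_2(r)$ supported in such a rectangle, the periodisation of $\chi_1\chi_2$, respectively of $(s-s_0(r))\chi_1\chi_2$, lies in $\cD$. Let $\chi_1$ run through a countable dense set. We find that $\pd_s^2E=0$, respectively $(s-s_0)\pd_s^2E=0$, in the sense of distributions on almost every line. This is (a), up to a change on a null set.

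For (b), unfolding the sum in $\av{E\,P_t\Psi}=0$ gives $\int_{\R^2}E(\xi)\hat\phi_0(\xi)\Psi(-\mu\cdot\xi)\rd\xi=0$ for all $\Psi$. So $\int_LE\hat\phi_0=0$ for almost every $L$, and periodicity gives the same for each $z$. Property (c) follows from Birkhoff's ergodic theorem.

\emph{Step 2: a conserved quantity.} Fix such a line. Let $x_j$, $j\in\mathbb Z$, be the consecutive points of $L\cap\Sigma$, and let $e_j$ be the edge containing $x_j$. This edge has one endpoint above $L$ and one below, at distances $d_j^+$ and $d_j^-$. Let $\theta_j$ be the hat function on $L$ associated with $x_j$, and set
\[
m_j:=\int_LE\theta_j,\qquad f_j:=\frac{d_j^+d_j^-}{d_j^++d_j^-}\,m_j .
\]
For a vertex $z$ let $J_z:=\{j:z\in e_j\}$. This is a finite interval of integers, because the star of $z$ is a convex hexagon. We have $\hat\phi_z|_L=\sum_{j\in J_z}\hat\phi_z(x_j)\theta_j$, and $\operatorname{dist}(z,L)\,\hat\phi_z(x_j)=d_j^+d_j^-/(d_j^++d_j^-)$ for $j\in J_z$. So (b) becomes
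\begin{equation}\label{eq:flux}
\sum_{j\in J_z}f_j=0\qquad\forall z\in\Lambda .
\end{equation}
The edges $e_j$ and $e_{j+1}$ belong to one triangle, so exactly one endpoint changes from the first to the second. Call $j$ an upper or a lower break according to which endpoint this is. Choose numbers $F_j$ with $F_j-F_{j-1}=f_j$. If $j<j'$ are consecutive breaks of the same kind, then $\{j+1,\dots,j'\}$ is one of the sets $J_z$. By \eqref{eq:flux}, $F_j$ takes a single value $F^+$ at all upper breaks and a single value $F^-$ at all lower breaks. Put $\Phi:=\abs{F^+-F^-}$.

\emph{Step 3: $\Phi=0$.} Since $t$ is not parallel to an edge, $J_z$ has three elements whenever $\operatorname{dist}(z,L)<\delta$ and $\delta$ is small enough. Let $j$ be the first of them. Then $j-1$ and $j$ are breaks of different kinds, so $\abs{f_j}=\Phi$ and $\abs{m_j}\ge\Phi/\delta$. The function $\theta_j$ is supported in the star of $z$. Hence the integral of $E^2$ over the part of $L$ in this star is at least $c\Phi^2/\delta^2$.

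By Weyl's equidistribution theorem, the number of such vertices per unit length of $L$ tends to $2\delta/\abs{Y}$ on long segments. The stars have bounded overlap. So the lower limit of the means in (c) is at least $c\Phi^2/\delta$. As $\delta$ is arbitrarily small, $\Phi=0$.

\emph{Step 4: conclusion.} We now have $m_j=0$ for all $j$. With $E_j:=E(x_j)$ and $l_j:=\abs{x_j-x_{j-1}}$ this reads
\[
l_jE_{j-1}+l_{j+1}E_{j+1}=-2(l_j+l_{j+1})E_j .
\]
Thus $\max(\abs{E_{j-1}},\abs{E_{j+1}})\ge2\abs{E_j}$. If some $E_j$ were nonzero, then $\abs{E_j}$ would at least double at every step in one direction. The mean of $E^2$ between $x_{j-1}$ and $x_j$ is at least $E_j^2/6$, so this would contradict (c). Hence $E=0$ on almost every line.
\end{proof}

With the cell lemma we can identify the limit of the scaled fidelity term. We use oscillating test functions and correctors, as in periodic homogenisation \cite{Allaire}.

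\begin{lemma}\label{lem:gamma}
Suppose Assumption~\ref{ass:unif} holds and let $\eta\in U_g$.
\begin{enumerate}
\item[(i)] If $\eta_h\rightharpoonup\eta$ in $L^2(\Omega)$, then $\liminf h^{-4}\norm{S_h\eta_h-g}_\Gamma^2\ge Q(\eta)$.
\item[(ii)] There are $\eta_h\to\eta$ in $L^2(\Omega)$ with $\limsup h^{-4}\norm{S_h\eta_h-g}_\Gamma^2\le Q(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\varphi_1=0,\varphi_2,\dots$ be dense in $\cD$ in the $C^2$ norm. Take $\chi_1,\dots,\chi_m\in C^\infty(\Gamma)$, and put
\[
\varphi(x,\xi):=\sum_{k\le m}\chi_k(x)\varphi_k(\xi),\qquad\varphi^h(x):=\varphi(x,x/h).
\]
Then $h^2(\varphi^h)''=(\pd_t^2\varphi)(x,x/h)+O(h)$, where $t=t(x)$.

Up to a null set, $\Gamma$ is a countable union of open arcs, each of which lies inside one triangle and ends on edges. On each arc $(S_h\eta_h-g)''=-\Theta_h$, where $\Theta_h:=g''+\kappa\,\pd_\mu S_h\eta_h$. Also $\varphi^h$ vanishes at the ends of the arc. Integrating by parts once on $\Gamma$, and then once on each arc, gives
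\[
\int_\Gamma(S_h\eta_h-g)(\varphi^h)''\rd s=-\int_\Gamma\Theta_h\varphi^h\rd s .
\]
Expanding $\norm{h^{-2}(S_h\eta_h-g)+h^2(\varphi^h)''}_\Gamma^2\ge0$ we obtain
\[
h^{-4}\norm{S_h\eta_h-g}_\Gamma^2\ge2(\Theta_h,\varphi^h)_\Gamma-\norm{h^2(\varphi^h)''}_\Gamma^2 .
\]
By \eqref{eq:tr}, $\Theta_h-\Theta(\eta_h)\to0$ in $L^2(\Gamma)$, and so $\Theta_h\to\Theta(\eta)$. By \eqref{eq:equi}, the right hand side tends to
\[
\int_\Gamma\av{2\Theta(\eta)\varphi-(\pd_t^2\varphi)^2}\rd s .
\]
This expression is continuous in the $\chi_k$ with respect to the $L^2(\Gamma)$ norm. We may therefore take $\chi_k=\Theta(\eta)\mathbf 1_{\Gamma_k}$ for any measurable partition $\Gamma_1,\dots,\Gamma_m$ of $\Gamma$. The best partition gives the lower bound
\[
\int_\Gamma\Theta(\eta)^2\max_{k\le m}\av{2\varphi_k-(\pd_t^2\varphi_k)^2}\rd s,
\]
which increases to $Q(\eta)$ as $m\to\infty$.

(ii) Suppose first that $v:=S\eta$ is smooth near $\Gamma$. Let $\Psi_1=0,\Psi_2,\dots$ be dense in $C_c^\infty(\R)$ in the supremum norm, and take $\chi_1,\dots,\chi_m\in C^\infty(\Gamma)$. Lemma~\ref{lem:nodal} provides $\eta_h\to\eta$ with
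\[
S_h\eta_h(z)=v(z)+h^2\sum_{k\le m}\chi_k(\pi(z))\,\Psi_k\big(d(z)/h\big)\qquad\forall z\in Z_h .
\]
If $z$ is a vertex of an element containing $x\in\Gamma$, then $\pi(z)=x+O(h)$ and $d(z)=\mu(x)\cdot(z-x)+O(h^2)$. Taylor expansion at $x$ gives, uniformly on $\Gamma$,
\[
h^{-2}(S_h\eta_h-g)(x)=\Big(\cE_{D^2v(x)}+\sum_{k\le m}\chi_k(x)P_{t(x)}\Psi_k\Big)(x/h)+O(h).
\]
So by \eqref{eq:equi},
\[
h^{-4}\norm{S_h\eta_h-g}_\Gamma^2\to\int_\Gamma\Big\langle\Big(\cE_{D^2v}+\sum_{k\le m}\chi_kP_t\Psi_k\Big)^2\Big\rangle\rd s .
\]
Let the $\chi_k$ approximate the indicator functions of a suitable partition in $L^2(\Gamma)$. The limit then comes arbitrarily close to $\int_\Gamma\min_{k\le m}\av{(\cE_{D^2v}+P_t\Psi_k)^2}\rd s$. By \eqref{eq:hess} we have $D^2v\,t\cdot t=\Theta(\eta)$. So by Lemma~\ref{lem:cell} this integral decreases to $Q(\eta)$ as $m\to\infty$, and a diagonal sequence has the required property.

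The functional $Q$ is continuous on $L^2(\Omega)$. The general case therefore follows from Lemma~\ref{lem:cont}(ii) by another diagonal argument.
\end{proof}

For $0\le\tau<\infty$ let $u^\tau$ be the unique solution of
\begin{equation}\label{eq:strange}
\min\ \norm{\eta}^2+\tau\int_\Gamma\beta(t)\,(g''+\kappa\,\pd_\mu S\eta)^2\rd s\quad\text{over }\eta\in U_g .
\end{equation}
In mechanical terms, the mesh attaches a beam of stiffness $\tau\beta(t)$ to the plate along $\Gamma$.

\begin{theorem}\label{thm:hom}
Suppose Assumption~\ref{ass:unif} holds and let $g\in C^\infty(\Gamma)$. Let $h\to0$ and $0\le\nu=\nu(h)\to0$, and read $h^4/0$ as $\infty$.
\begin{enumerate}
\item[(i)] If $h^4/\nu\to\tau<\infty$, then $u_{\nu,h}\to u^\tau$ in $L^2(\Omega)$. For $\tau>0$ we have $u^\tau=u_0$ if and only if $g\in\cG$.
\item[(ii)] Let $h^4/\nu\to\infty$. If $U_*$ is empty then $\norm{u_{\nu,h}}\to\infty$. Otherwise every bounded subsequence of $u_{\nu,h}$ converges weakly to $u_*$.
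\end{enumerate}
Consequently, for every target outside the finite dimensional space $\cG$,
\[
\norm{u_\nu-u_{\nu,h}}\to0\quad\text{if and only if}\quad\nu/h^4\to\infty .
\]
\end{theorem}

\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:main}.

(i) Comparison with the sequence from Lemma~\ref{lem:gamma}(ii) gives
\[
\limsup F_h(u_h)\le\norm{u^\tau}^2+\tau Q(u^\tau).
\]
So $u_h$ is bounded, and any weak limit point $u$ lies in $U_g$ by \eqref{eq:limits}. Along the corresponding subsequence the two terms of $F_h(u_h)$ have lower limits at least $\norm{u}^2$ and $\tau Q(u)$, by Lemma~\ref{lem:gamma}(i). Hence $u=u^\tau$ and $\norm{u_h}\to\norm{u^\tau}$, which proves strong convergence.

If $g\in\cG$ then $u_0$ minimises both terms in \eqref{eq:strange}. Conversely, let $u^\tau=u_0$ with $\tau>0$. As $\eta$ ranges over $U_g$, the normal derivative $\pd_\mu S\eta$ ranges over all of $H^{1/2}(\Gamma)$. So the optimality condition for \eqref{eq:strange} and \eqref{eq:orth} give
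\[
\int_\Gamma\beta(t)\,\Theta(u_0)\,\kappa w\rd s=0\qquad\forall w\in H^{1/2}(\Gamma).
\]
Since $\beta\kappa\neq0$ almost everywhere, $\Theta(u_0)=0$.

(ii) For any $\eta\in U_g$, comparison with the sequence from Lemma~\ref{lem:gamma}(ii) gives
\[
\limsup h^{-4}\norm{y_h-g}_\Gamma^2\le\limsup h^{-4}\big(\norm{S_h\eta_h-g}_\Gamma^2+\nu\norm{\eta_h}^2\big)\le Q(\eta).
\]
The space $\kappa H^{1/2}(\Gamma)$ is dense in $L^2(\Gamma)$, so $\inf_{U_g}Q=0$. Therefore $\norm{y_h-g}_\Gamma=o(h^2)$, and any weak limit point $u$ lies in $U_*$. If $U_*$ is empty there is no bounded subsequence.

Otherwise let $v\in X$ vanish near $\Gamma$. Lemma~\ref{lem:nodal} with $\alpha_z=0$ gives $\zeta_h\to Av$ such that $S_h\zeta_h=0$ on $\Gamma$. By \eqref{eq:opt2}, $(u,Av)=\lim(u_h,\zeta_h)=0$. By density $u$ is orthogonal to $AX_{00}$, so $u=u_*$.

For the last statement, pass to subsequences along which $h^4/\nu$ has a limit in $[0,\infty]$, and recall that $u_\nu\to u_0$.
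\end{proof}

\subsection{Discretisations that do not lock}

We give two remedies. Both rely on an estimate that allows a general fidelity term. Let $m$ be a symmetric positive semidefinite bilinear form on $C(\Gamma)$, with seminorm $\norm{\cdot}_m$. Let $u^m_{\nu,h}$ be the solution of \eqref{eq:disc} with $\norm{\cdot}_m$ in place of $\norm{\cdot}_\Gamma$.

\begin{lemma}\label{lem:abstract}
For $\nu>0$ and every $\zeta\in L^2(\Omega)$,
\[
\norm{u_\nu-u^m_{\nu,h}}\le\sup_{\norm{\eta}=1}\abs{m(\lambda_\nu,S_h\eta)-(\lambda_\nu,S\eta)_\Gamma}+\norm{\zeta}+\frac{\norm{y_\nu-S_hu_\nu-S_h\zeta}_m}{2\sqrt\nu}.
\]
\end{lemma}

\begin{proof}
Regard $B_h\eta:=S_h\eta|_\Gamma$ as an element of the Hilbert space defined by $m$, and let $G:=(B_h^*B_h+\nu)^{-1}B_h^*$. Then $u^m_{\nu,h}=Gg$, and
\[
0\le GB_h\le I,\qquad\norm{G}\le\frac1{2\sqrt\nu},\qquad\nu G=(I-GB_h)B_h^* .
\]
Inserting $g=y_\nu+\nu\lambda_\nu$ gives
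\[
u^m_{\nu,h}-u_\nu=(I-GB_h)(B_h^*\lambda_\nu-u_\nu)+GB_h\zeta+G(y_\nu-B_hu_\nu-B_h\zeta).
\]
As $u_\nu=B^*\lambda_\nu$, the supremum in the statement equals $\norm{B_h^*\lambda_\nu-u_\nu}$.
\end{proof}

\subsubsection{Extrapolation}

The first remedy is to solve \eqref{eq:disc} twice, with costs well above the threshold. Extrapolation in a regularisation parameter is a classical device \cite{GK}.

\begin{theorem}\label{thm:extra}
Let $n=2$ or $3$, $g\in C^\infty(\Gamma)$ and $\eps:=h^{3/4}$. On any quasi-uniform family of meshes,
\begin{align*}
\norm{u_\nu-u_{\nu,h}}&\le C\big(h^{3/2}+\nu^{-1/2}h^2\abs{\log h}\big)&&\forall\nu>0,\\
\norm{u_\nu-(2u_{\nu+\eps,h}-u_{\nu+2\eps,h})}&\le Ch^{3/2}&&\forall\nu\ge0 .
\end{align*}
\end{theorem}

\begin{proof}
For the first estimate take $m=(\cdot,\cdot)_\Gamma$ and $\zeta=0$ in Lemma~\ref{lem:abstract}, and use \eqref{eq:tr}, \eqref{eq:max} and Lemma~\ref{lem:reg}. At the costs $\nu+\eps$ and $\nu+2\eps$ this bounds the error by $C(h^{3/2}+h^{13/8}\abs{\log h})\le Ch^{3/2}$. By Lemma~\ref{lem:reg} we also have $\norm{u_\nu-2u_{\nu+\eps}+u_{\nu+2\eps}}\le C\eps^2=Ch^{3/2}$.
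\end{proof}

\subsubsection{Fitted meshes and tracking at points}

Let $\Gamma_\sigma$ be a quasi-uniform family of triangulated polyhedral hypersurfaces of mesh size $\sigma$, with vertices $x_i\in\Gamma$, such that $\pi:\Gamma_\sigma\to\Gamma$ is bijective. Assume that $H:=\min_{i\neq j}\abs{x_i-x_j}\ge c\sigma$. With $I_\sigma$ denoting piecewise affine interpolation on $\Gamma_\sigma$, take
\begin{equation}\label{eq:m}
m(v,w)=\int_{\Gamma_\sigma}I_\sigma v\,I_\sigma w\rd A\qquad\text{or}\qquad m(v,w)=\int_{\Gamma_\sigma}I_\sigma(vw)\rd A .
\end{equation}
If $\Gamma_\sigma$ consists of faces of $T_h$, the first choice is Method~2 of \cite{BDE} on a fitted mesh. The second choice gives a weighted point tracking problem.

\begin{assumption}\label{ass:pts}
Either every $x_i$ is a vertex of $T_h$, or $H\ge(1+\delta)\rho_nh$ for a fixed $\delta>0$, where $\rho_2:=1$ and $\rho_3:=2/\sqrt3$.
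\end{assumption}

\begin{lemma}\label{lem:interp}
Suppose Assumption~\ref{ass:pts} holds. For any numbers $r_i$ there is $\psi\in V_h$ with $\psi(x_i)=r_i$ for all $i$ and $\norm{A_h\psi}\le C\sigma^{-3/2}\max_i\abs{r_i}$.
\end{lemma}

\begin{proof}
Let $\max\abs{r_i}=1$, and suppose first that $H\ge4h$. Take a smooth $\chi$ that is supported in $\{\abs{x}<1/2\}$ and equals $1$ for $\abs{x}\le1/4$. Let $b:=\sum_ir_i\chi((\cdot-x_i)/H)$ and $\psi:=I_hb$. Then $\psi(x_i)=r_i$. There are at most $CH^{1-n}$ points, so by \eqref{eq:std}
\[
\norm{A_h\psi}\le\norm{Ab}+Ch^{-2}\norm{I_hb-S_hAb}\le C\norm{b}_{H^2(\Omega)}\le CH^{-3/2}.
\]

If $H<4h$, then by \eqref{eq:std} it suffices to find $\psi$ whose nodal values are bounded and vanish outside $Z_h$. This is immediate if the $x_i$ are vertices. Otherwise let
\[
b_i(p):=\max\big(0,H^2/4-\abs{p-x_i}^2\big),\qquad\psi_i:=\sum_{z\in Z_h}b_i(\pi(z))\phi_z .
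\]
At most one $b_j$ is positive at any point $p$, and $\abs{p-x_i}^2+\abs{p-x_j}^2\ge H^2/2$ for $j\neq i$. It follows that $b_i(p)-\sum_{j\neq i}b_j(p)\ge H^2/4-\abs{p-x_i}^2$ for all $p$. Hence
\[
\psi_i(x_i)-\sum_{j\ne i}\psi_j(x_i)\ge\frac{H^2}4-\sum_z\phi_z(x_i)\abs{\pi(z)-x_i}^2 .
\]
The last sum runs over the vertices of one element. Their projections $z'$ onto the tangent plane at $x_i$ satisfy $\pi(z)=z'+O(h^2)$ and $\sum_z\phi_z(x_i)z'=x_i$. By Jung's theorem in dimension $n-1$, they lie in a ball of radius $\rho_nh/2$. A mean minimises the mean square distance, so the sum is at most $\rho_n^2h^2/4+Ch^3$.

The matrix $(\psi_j(x_i))$ is therefore diagonally dominant by rows, with margin at least $\delta h^2/4$. So the interpolation problem has a solution $\psi=\sum_j\gamma_j\psi_j$ with $\abs{\gamma_j}\le4/(\delta h^2)$. Its nodal values are bounded by $16/\delta$.
\end{proof}

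\begin{theorem}\label{thm:points}
Suppose Assumption~\ref{ass:pts} holds, $g\in C^\infty(\Gamma)$, and $m$ is given by \eqref{eq:m}. Then
\[
\norm{u_\nu-u^m_{\nu,h}}\le C\big(\sigma^{3/2}+\sigma^{-3/2}h^2\abs{\log h}\big)\qquad\forall\nu\ge0 .
\]
In particular, Method~2 on a fitted mesh has error $O(h^{1/2}\abs{\log h})$ uniformly in $\nu$.
\end{theorem}

\begin{proof}
Note that $h\le C\sigma$. Apply Lemma~\ref{lem:interp} to $r_i=(y_\nu-S_hu_\nu)(x_i)$ and take $\zeta=A_h\psi$ in Lemma~\ref{lem:abstract}. The last term there vanishes, and $\norm{\zeta}\le C\sigma^{-3/2}h^2\abs{\log h}$ by \eqref{eq:max}.

To bound the supremum, let $\norm{\eta}=1$. Each element contains a bounded number of the $x_i$, so \eqref{eq:loc} gives
\[
\norm{S\eta-S_h\eta}_m^2\le C\sigma^{n-1}h^{4-n}\le C\sigma^3 .
\]
The hypersurface $\Gamma_\sigma$ lies within $C\sigma^2$ of $\Gamma$, and the ratio of their area elements is $1+O(\sigma^2)$ \cite[Lemma~4.1]{DE}. For $v\in H^2(\Omega)$ we have
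\[
\norm{v-I_\sigma v}_{L^2(\Gamma_\sigma)}\le C\sigma^{3/2}\norm{v}_{H^2(\Omega)},\qquad
\norm{v-v\circ\pi}_{L^2(\Gamma_\sigma)}\le C\sigma^2\norm{v}_{H^2(\Omega)} .
\]
The first estimate follows from the Bramble--Hilbert lemma on balls of radius $\sigma$. The second follows by integrating along normals and using the trace inequality for $\nabla v$ on the level sets of $d$. We apply both to $S\eta$, to a $C^2$ extension of $\lambda_\nu$, and to their product. This gives $\abs{m(\lambda_\nu,S\eta)-(\lambda_\nu,S\eta)_\Gamma}\le C\sigma^{3/2}$ for either choice of $m$.

The theorem follows for $\nu>0$. For $\nu=0$, let $\nu\to0$ with the meshes fixed.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the error caused by locking can be as large as the solution.

\begin{example}
Let $n=3$, $A=-\Delta$, $\Omega=\{\abs{x}<2\}$, $\Gamma=\{\abs{x}=1\}$ and $g=1$. With $r=\abs{x}$, the two limit problems have the following solutions:
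\[
\begin{array}{c|cc|cc}
 & u_0 & y_0 & u_* & y_*\\ \hline
r<1 & 3 & (3-r^2)/2 & 0 & 1\\
r>1 & 6/r-3 & r^2/2-3r+9/2-1/r & 12/r-6 & r^2-6r+10-4/r
\end{array}
\]
The state equations and the constraints can be checked directly. Both controls are harmonic off $\Gamma$ and vanish on $\pd\Omega$, and $u_0$ is continuous, which gives the required orthogonality. We see that $\abs{u_*-u_0}=\abs{u_0}$ almost everywhere. So for $\nu=o(h^4)$ and every quasi-uniform family of meshes, Theorem~\ref{thm:main} gives
\[
\norm{u_\nu-u_{\nu,h}}\big/\norm{u_\nu}\to1 .
\]
This includes fitted meshes, on which Method~2 converges to $u_0$.
\end{example}

\begin{example}
Let $A=-\Delta$, let $\Gamma$ be the unit sphere in $\R^n$, and let $\Omega$ be a larger concentric ball. We claim that $\cG=\{0\}$. The map $g\mapsto\operatorname{tr}\Theta(u_0)$ commutes with rotations, so it suffices to show that it annihilates no spherical harmonic $Y_k$ of degree $k$. Take $g=\gamma Y_k$, normalised so that $u_0=r^kY_k$ for $r<1$. Then $\lambda_0$ is a multiple of $Y_k$. Since $(\lambda_0,u_0)_\Gamma=a(u_0,u_0)>0$ and $(\lambda_0,g)_\Gamma=\norm{u_0}^2>0$, we have $\gamma>0$. Inside the sphere,
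\[
y_0=\Big(\gamma+\frac{1-r^2}{2(2k+n)}\Big)r^kY_k,\qquad\text{so}\qquad
\operatorname{tr}\Theta(u_0)=-\Big(k(k-1)\gamma+\frac{n-1}{2k+n}\Big)Y_k\neq0 .
\]
Thus for $n=2$ and meshes that are uniform near the circle, Method~1 with $\nu=O(h^4)$ fails for every nonzero smooth target.
\end{example}

\begin{example}
Under Assumption~\ref{ass:unif}, suppose that $\kappa(s_0)=0$ and $g''(s_0)\ne0$ at some point of $\Gamma$. Then $\abs{\kappa(s)}\le C\abs{s-s_0}$, so $g''/\kappa\notin L^2(\Gamma)$ and $U_*$ is empty. By Theorem~\ref{thm:hom}, $\norm{u_{\nu,h}}\to\infty$ whenever $\nu=o(h^4)$, although the exact controls are uniformly bounded.
\end{example}

The curved example computed in \cite{BDE} uses a fitted mesh and has $h^4/\nu<10^{-6}$, so no locking is to be expected there. We have not identified the critical limit on irregular meshes or in 3D, and we have not treated hypersurfaces with boundary or with flat parts.

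\begin{thebibliography}{99}\small
\bibitem{Allaire} G.~Allaire, \emph{Homogenization and two-scale convergence}, SIAM J. Math. Anal., 23 (1992).
\bibitem{BS} I.~Babu\v{s}ka and M.~Suri, \emph{On locking and robustness in the finite element method}, SIAM J. Numer. Anal., 29 (1992).
\bibitem{BT} S.~Bartels and P.~Tscherner, \emph{Necessary and sufficient conditions for avoiding Babu\v{s}ka's paradox on simplicial meshes}, arXiv:2401.05897.
\bibitem{BMV} N.~Behringer, D.~Meidner, and B.~Vexler, \emph{Finite element error estimates for optimal control problems with pointwise tracking}, arXiv:1802.02918.
\bibitem{BDEpoint} C.~Brett, A.~Dedner, and C.~Elliott, \emph{Optimal control of elliptic PDEs at points}, arXiv:1411.4941.
\bibitem{BDE} C.~Brett, A.~Dedner, and C.~Elliott, \emph{Optimal control of elliptic PDEs on surfaces of codimension 1}, arXiv:1411.4974.
\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv., 7 (1973).
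\bibitem{Burman} E.~Burman, \emph{Projection stabilisation of Lagrange multipliers for the imposition of constraints on interfaces and boundaries}, arXiv:1203.4116.
\bibitem{Du} N.~Du, \emph{Finite-dimensional approximation settings for infinite-dimensional Moore--Penrose inverses}, SIAM J. Numer. Anal., 46 (2008).
\bibitem{DE} G.~Dziuk and C.~M. Elliott, \emph{Finite element methods for surface PDEs}, Acta Numer., 22 (2013).
\bibitem{FL} F.~Ferraresso and P.~D. Lamberti, \emph{On a Babu\v{s}ka paradox for polyharmonic operators: spectral stability and boundary homogenization for intermediate problems}, arXiv:1911.10965.
\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner, \emph{Quasi-best approximation in optimization with PDE constraints}, arXiv:1904.07049.
\bibitem{GG} V.~Girault and R.~Glowinski, \emph{Error analysis of a fictitious domain method applied to a Dirichlet problem}, Japan J. Indust. Appl. Math., 12 (1995).
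\bibitem{GWY} W.~Gong, G.~Wang, and N.~Yan, \emph{Approximations of elliptic optimal control problems with controls acting on a lower dimensional manifold}, SIAM J. Control Optim., 52 (2014).
\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{GK} C.~W. Groetsch and J.~T. King, \emph{Extrapolation and the method of regularization for generalized inverses}, J. Approx. Theory, 25 (1979).
\bibitem{Hinze} M.~Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl., 30 (2005).
\bibitem{HW} G.~C. Hsiao and W.~L. Wendland, \emph{Boundary Integral Equations}, Springer, 2008.
\bibitem{Kindermann} S.~Kindermann, \emph{Projection methods for ill-posed problems revisited}, arXiv:1507.03364.
\bibitem{LLSY} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang, \emph{Robust finite element discretization and solvers for distributed elliptic optimal control problems}, Comput. Methods Appl. Math., 23 (2023).
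\bibitem{LV} D.~Leykekhman and B.~Vexler, \emph{Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls}, arXiv:2611.15474.
\bibitem{MN} V.~G. Maz'ya and S.~A. Nazarov, \emph{Paradoxes of limit passage in solutions of boundary value problems involving the approximation of smooth domains by polygonal domains}, Math. USSR-Izv., 29 (1987).
\bibitem{PV} R.~Plato and G.~Vainikko, \emph{On the regularization of projection methods for solving ill-posed problems}, Numer. Math., 57 (1990).
\bibitem{SW} A.~H. Schatz and L.~B. Wahlbin, \emph{Interior maximum norm estimates for finite element methods}, Math. Comp., 31 (1977).
\bibitem{Seidman} T.~I. Seidman, \emph{Nonconvergence results for the application of least-squares estimation to ill-posed problems}, J. Optim. Theory Appl., 30 (1980).
\end{thebibliography}

\end{document}
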